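# A short proof of the counting guarantees for two neural sketches

Claude

*Autonomous unpublished manuscript*

## 1. Methods

**Scope.** Dasgupta, Hattori and Navlakha [1] proposed two neural circuits that record how often a stimulus has occurred. Their main theoretical results are the accuracy guarantees for these circuits, Theorems 2 and 5 of their Supplementary Information. This note proves both, with the same or better constants. The original proofs are the only earlier ones we know of.

**Approach.** The arguments in [1] separate the contribution of the query from that of the other items, and apply concentration inequalities to the resulting auxiliary sums. Here we work with the response directly. Its mean and both of its tails are controlled by one random variable, *the weight of a single synapse given that the query activates it*. Each of the four required tail bounds comes from choosing two parameters in one elementary inequality (Lemma 3). No concentration theorem, and no lemma of [1], is assumed.

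The tools are classical. Lemma 3 is an instance of the exponential-moment method of Bernstein and Chernoff, and our estimates of the exponential function are those underlying their inequalities [2]. Conditioning on an active unit already appears in [1], in the proof of their Theorem 5. The simplification lies in letting that conditional law carry the whole analysis of both circuits.

## 2. Note 1: The two sketches

Fix $0<k\le m$. The model analyzed in [1] has three components.

**(a) Tags.** The rows $\theta_1,\dots,\theta_m$ of a random matrix are independent draws from a distribution $Q$ on $\mathbb R^d$. Each input $x$ has a deterministic threshold $\tau_x$, assumed as in [1] to satisfy

$$\Pr_{\theta\sim Q}(\theta\cdot x\ge\tau_x)=k/m.$$

We say that $x$ *activates* unit $j$ when $\theta_j\cdot x\ge\tau_x$. The tag $z(x)\in\{0,1\}^m$ marks the units that $x$ activates.

**(b) Weights.** Unit $j$ has a synaptic weight $W_j$, which changes each time an observation activates it.

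- In the **neural count sketch**, $W_j$ begins at $0$ and each activation adds $1$.
- In the **1-2-3-many sketch**, $W_j$ begins at $1$ and each activation multiplies it by $e^{-\beta}$.

**(c) Response.** A query $x$ with tag $Z=z(x)$ produces the output

$$R=\frac1k\sum_{j=1}^m Z_jW_j.$$

The observations and the query are fixed in advance, so the matrix is the only source of randomness.

## 3. Note 2: Theoretical guarantees

### 3.1 Similarity and separation

The similarity of two inputs is

$$s(x,x')=\frac mk\Pr(\theta\cdot x\ge\tau_x,\ \theta\cdot x'\ge\tau_{x'})=\Pr(\theta\cdot x'\ge\tau_{x'}\mid\theta\cdot x\ge\tau_x).\tag{1}$$

Both guarantees concern streams whose distinct items are dissimilar.

**Assumption 1** *The stream has distinct items $x^{(1)},\dots,x^{(N)}$, with multiplicities $f_1,\dots,f_N$ summing to $n\ge1$. There is a number $0<\xi<1/2$ such that $s(x^{(i)},x^{(j)})\le\xi$ whenever $i\ne j$.*

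Call a query $x$ *separated, with frequency $f$*, in either of two cases:

- **Familiar:** $x=x^{(\ell)}$ for some $\ell$, and $f=f_\ell$.
- **Novel:** $s(x,x^{(i)})\le\xi$ for every $i$, and $f=0$.

The proofs treat these cases together.

### 3.2 The neural count sketch

**Theorem 1** *Run the neural count sketch on a stream satisfying Assumption 1. Let $0<\delta<1$ and $\sigma=\frac1{3k}\ln\frac2\delta$.*

*(a) Every query $x$ has $\mathbb ER=\sum_i f_i\,s(x,x^{(i)})$.*

*(b) If $x$ is separated, with frequency $f$, then $f\le\mathbb ER\le f+\xi n$, and with probability at least $1-\delta$,*

$$f\bigl(1-\sqrt{6\sigma}\bigr)\ \le\ R\ \le\ f\bigl(1+\sqrt{6\sigma}\bigr)+n\bigl(\xi+\sigma+\sqrt{6\sigma\xi}\bigr).$$

This contains Theorem 2 of [1], whose parts (b) and (c) are the familiar and novel cases. The bounds there are slightly wider: $\sigma$ is defined with $\ln(3/\delta)$, and $f(1+\sqrt{6\sigma})$ is replaced by $f(1+3\sqrt\sigma)$.

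The proof in [1] bounds the second moment of a counter by $n$ times its mean. That is too wasteful for the query's own occurrences, which must therefore be removed and treated with a different inequality. We avoid the split by using the triangle inequality in $L^2$. The analogous estimate is known for locality-sensitive hashing counters [3]. It is recorded in Theorem 2 of Coleman and Shrivastava [4], who combine it with a median of means.

### 3.3 The 1-2-3-many sketch

For this sketch, the frequency estimate is $-\frac1\beta\ln R$, rounded to the nearest integer.

**Theorem 2** *Run the 1-2-3-many sketch, with $0<\beta\le1$, on a stream satisfying Assumption 1 with $\xi\le\beta/(2N)$. Let $x$ be separated, with frequency $f$.*

*(a) The mean response satisfies $(1-\beta/2)e^{-\beta f}\le\mathbb ER\le e^{-\beta f}$.*

*(b) If $0<\delta<1$ and $k\ge(12/\beta^2)\ln(2/\delta)$, then the frequency estimate belongs to $\{f,f+1\}$ with probability at least $1-\delta$.*

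The familiar case is Theorem 5 of [1]. The novel case needs no additional argument.

The constant $12$ calls for some care. The proof in [1] counts the units activated by the query and by no other item. At $\beta=1$, it needs this count, whose mean is at least $k/2$, to reach $k/4$ except with probability $e^{-k/12}$. The usual multiplicative Chernoff bound gives only $e^{-k/16}$ for that step. Our argument does not use this count, and a short numerical check in Section 4.3 confirms the stated constant for every $\beta\le1$.

## 4. Note 3: Proof details

### 4.1 The weight of an active synapse

Let $V$ have the law of $W_1$ conditional on $Z_1=1$. Under this conditioning, let $B_i$ be the indicator that $x^{(i)}$ activates unit $1$. By (1), $\mathbb EB_i=s(x,x^{(i)})$. Unit $1$ is activated

$$L=\sum_{i=1}^N f_iB_i$$

times by the stream. Thus $V=L$ in the count sketch and $V=e^{-\beta L}$ in the 1-2-3-many sketch.

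For a separated query, put $J=\{i:x^{(i)}\ne x\}$. Since $B_i=1$ when $x^{(i)}=x$,

$$L=f+\sum_{i\in J}f_iB_i,\qquad \mathbb EB_i\le\xi\ \text{ for } i\in J.\tag{2}$$

No independence among the $B_i$ will be needed.

**Lemma 3** *In either sketch, $\mathbb ER=\mathbb EV$. Moreover, for all real $\lambda$ and $t$,*

$$\Pr(\lambda R\ge\lambda t)\le e^{-kI(\lambda,t)},\qquad\text{where}\quad I(\lambda,t)=1+\lambda t-\mathbb Ee^{\lambda V}.$$

PROOF: The products $Z_jW_j$ are i.i.d., being the same function of different rows. Each is distributed as $V$ with probability $k/m$ and is zero otherwise. Hence $\mathbb ER=\mathbb EV$, and

$$\mathbb Ee^{\lambda kR}=\Bigl(1+\frac km\bigl(\mathbb Ee^{\lambda V}-1\bigr)\Bigr)^m\le\exp\bigl(k(\mathbb Ee^{\lambda V}-1)\bigr).$$

Apply Markov's inequality to $e^{\lambda kR}$. $\square$

A positive $\lambda$ gives a bound on $\Pr(R\ge t)$, and a negative $\lambda$ gives a bound on $\Pr(R\le t)$.

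### 4.2 Proof of Theorem 1

Here $V=L$, so part (a) is the identity $\mathbb ER=\mathbb EV$. For a separated query, (2) and the triangle inequality in $L^2$ give

$$f\le V\le n,\qquad \mathbb EV\le f+n\xi,\qquad \sqrt{\mathbb EV^2}\le v:=f+n\sqrt\xi.$$

This proves the bounds on the mean. Set $\epsilon=\sqrt{6\sigma}$, so that $e^{-k\epsilon^2/2}=\delta/2$. It remains to obtain $I\ge\epsilon^2/2$ for each tail.

*Lower tail.* If $f=0$, the claimed bound is just $R\ge0$. Otherwise take $\lambda=-\epsilon/f$ and $t=f(1-\epsilon)$. Since $V\ge f$,

$$I(\lambda,t)\ge1-\epsilon+\epsilon^2-e^{-\epsilon}\ge\epsilon^2/2.$$

*Upper tail.* Take $1/\lambda=n/3+v/\epsilon$ and $t=\mathbb EV+\epsilon v+n\epsilon^2/6$. Then $1-\lambda n/3=\lambda v/\epsilon>0$. Expanding the exponential, and using $\mathbb EV^r\le v^2n^{r-2}$ and $r!\ge2\cdot3^{r-2}$ for $r\ge2$, we get

$$\mathbb Ee^{\lambda V}-1-\lambda\,\mathbb EV\le\frac{\lambda^2v^2}{2(1-\lambda n/3)}=\frac{\lambda\epsilon v}{2}.$$

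Therefore $I(\lambda,t)\ge\lambda(\epsilon v/2+n\epsilon^2/6)=\epsilon^2/2$. Finally, $t\le f(1+\epsilon)+n(\xi+\sigma+\epsilon\sqrt\xi)$, which is the claimed upper bound. $\square$

### 4.3 Proof of Theorem 2

Let $U=e^{\beta f}V=e^{-\beta(L-f)}\in[0,1]$ and $\mu=\mathbb EU=e^{\beta f}\,\mathbb ER$. By (2), $U=1$ unless $B_i=1$ for some $i\in J$, an event of probability at most $N\xi\le\beta/2$. So $1-\beta/2\le\mu\le1$, which is part (a).

For part (b), take $\lambda=ae^{\beta f}$ and $t=e^a\,\mathbb ER$, with $a$ real. Convexity gives $e^{aU}\le1+(e^a-1)U$, and hence

$$I(\lambda,t)\ge\mu\,(ae^a-e^a+1)=\mu\int_0^a ue^u\,du.$$

Since $e^{-k\beta^2/12}\le\delta/2$, we aim for $I\ge\beta^2/12$ in each tail.

*Upper tail.* For $a=\beta/2$, the inequality $e^u\ge1+u$ yields

$$I\ge\Bigl(1-\frac\beta2\Bigr)\Bigl(1+\frac\beta3\Bigr)\frac{\beta^2}8\ge\frac{\beta^2}{12}.$$

*Lower tail.* For $a=-3\beta/4$, substitute $u=-\beta y$ and use $\mu\ge1/2$ and $\beta\le1$:

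$$I\ge\frac{\beta^2}2\int_0^{3/4}ye^{-y}\,dy=\frac{\beta^2}2\Bigl(1-\frac74e^{-3/4}\Bigr)\ge\frac{\beta^2}{12}.$$

The last step uses $e^{3/4}>2.1$, which follows from the first four terms of the exponential series.

Thus, with probability at least $1-\delta$,

$$e^{-3\beta/4}\mu<e^{\beta f}R<e^{\beta/2}\mu.$$

Now $e^{-3\beta/4}\le1-\beta/2\le\mu\le1$, where the first inequality holds at $\beta=0$ and $\beta=1$, and in between by convexity. It follows that $e^{-3\beta/2}<e^{\beta f}R<e^{\beta/2}$, or equivalently

$$f-\frac12<-\frac1\beta\ln R<f+\frac32.$$

Every number in this interval rounds to $f$ or $f+1$. $\square$
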